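\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gain}{\sigma_{\min}^{(1)}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\diag}{\operatorname{diag}}

\title{Learning Overcomplete HMMs by Swapping Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Sharan, Kakade, Liang and Valiant on learning overcomplete HMMs. The theorem says that polynomially many samples suffice when the transition matrix is sparse, well-conditioned and mostly free of short cycles, and the output distributions are sparse and random. Its difficult part is a lower bound on the singular values of a likelihood matrix $A$. We deduce that bound from an approximate factorization $T^\tau\approx UA$, where $T$ is the transition matrix and $U$ is an explicit stochastic matrix. The factorization follows from one cancellation, obtained by swapping the tails of two paths. No coupling has to be constructed, and the parameters are then recovered from the eigenvectors of a single matrix.
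\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) is \emph{overcomplete} when its $n$ hidden states outnumber its $m$ output symbols. The law of one output then cannot determine the law of the state, so a learner has to look at words of some length $\tau$. The relevant object is the \emph{likelihood matrix} $A$, whose $i$th column is the law of the next $\tau$ outputs from state $i$. Spectral learning needs $A$ to be well-conditioned for some $\tau=O(\log_m n)$.

The main theorem of Sharan, Kakade, Liang and Valiant \cite[Theorem 2]{sklv} establishes this, and hence learnability, for a large class of transition matrices with random output distributions. The obstacle is dependence: the same random observation matrix is used at every time step.

\medskip
\noindent\textbf{Our contributions.} We reprove this theorem (Theorem \ref{thm:main} below) with the same constants and the same window length. The argument of \cite{sklv} has three stages, which we treat as follows.
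\begin{enumerate}
\item \emph{Paths with the same output must meet.} We keep this idea and its union bound. Exposing the randomness in time order replaces an analysis of connected components. It also gives a bound that does not require the alphabet size to exceed a large constant.
\item \emph{The likelihood matrix is well-conditioned.} This is the bulk of the original proof. There a test vector is split by sign, $A$ is split into three matrices, paths are augmented with their outputs, and two random walks are coupled by a greedy procedure, one word at a time. We replace the whole stage by one identity, Eq.~\eqref{eq:swap}.
\item \emph{The parameters can be recovered.} The original uses a robust tensor decomposition theorem \cite{bcmv} and two lemmas on angles between output distributions. We observe that the states have distinct mean outputs, so one explicit matrix can be diagonalized. Textbook perturbation bounds suffice.
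\end{enumerate}

\noindent\textbf{Technical contribution.} We show that from the output word alone, without knowing the starting state, one can sample a state with almost the law of the hidden state at time $\tau$. In matrix form this reads $T^\tau\approx UA$ with $U$ stochastic. Stochastic matrices do not increase $\ell_1$ norms, so $A$ is essentially as well-conditioned as $T^\tau$.

This also settles a delicate point. The proof in \cite{sklv} passes from paths that meet to walks that stay together. For general couplings that passage is invalid \cite{rosenthal,hm}, so it needs a justification. Our proof does not use it.

\medskip
\noindent\textbf{Related work.} The closest work is \cite{sklv}, which has the only earlier proof of the theorem that we know. Kakade et al.\ \cite{kkmz} take its conditioning bounds as an input. Bhaskara et al.\ \cite{bcpv} prove an incomparable result for Gaussian perturbations of the observation matrix, with observations of dimension $n^{\Omega(1)}$. Cancelling intersecting paths by exchanging their tails is the classical device of Karlin and McGregor \cite{km}, Lindstr\"om \cite{lindstrom}, and Gessel and Viennot \cite{gv}; our contribution is its use here. Rank-one products of HMM operators appear in the ergodic theory of filters \cite{kr}. Reading parameters from eigenvectors of moment matrices goes back to Chang \cite{chang}. It was developed in \cite{mr,ahk}, and applied to windows of logarithmic length by Huang et al.\ \cite{huang}, whose formula for $T$ we use.

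\medskip
\noindent\textbf{Outline.} Section \ref{sec:setup} gives the notation, the algorithm and the idea of the proof. Section \ref{sec:learn} states the theorem and comments on its assumptions, and Section \ref{sec:conc} concludes. The complete proof is in Appendix \ref{sec:proof}.

\section{Setup and overview}\label{sec:setup}

\subsection{Notation and preliminaries}

At time $t$ the hidden state is $h_t\in[n]$ and the output is $y_t\in[m]=\{1,\dots,m\}$, where $m\le n$. We write $y_s^t$ for the outputs read from time $s$ to time $t$. The transition matrix $T$ and the observation matrix $O$ are column-stochastic. As in \cite{sklv}, the chain is irreducible and stationary, and its stationary law satisfies $\pi_i\ge1/\poly(n)$ for all $i$. Let $\Pi=\diag(\pi)$, and let $T'$ be the transition matrix of the reversed chain. Put
\[
L=\log_m n\ge1,\qquad \tau=\lceil15L\rceil\le16L,\qquad
\gain(Y)=\min_{x\ne0}\frac{\|Yx\|_1}{\|x\|_1}.
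\]
A sample is an independent copy of the window $y_{-\tau}^{\tau}$. For a matrix $Y$, its $i$th column is $Y_i$, its pseudoinverse is $Y^\dagger$, and its spectral norm is $\|Y\|$. The standard basis vectors are $e_i$.

\subsection{Method of moments for recovering the parameters}\label{sec:alg}

Define three $m^\tau\times n$ matrices, with rows indexed by words $w\in[m]^\tau$:
\[
A_{w,i}=\Prob[y_1^\tau=w\mid h_0=i],\quad
B_{w,i}=\Prob[y_{-1}^{-\tau}=w\mid h_0=i],\quad
G_{w,i}=\Prob[y_0^{\tau-1}=w\mid h_0=i].
\]
The Markov property gives
\begin{equation}\label{eq:G}
A=GT,\qquad G_{w,i}=O_{w_1,i}\sum_{b\in[m]}A_{(w_2,\dots,w_\tau,b),\,i}.
\end{equation}
For each symbol $a$, the samples estimate the moment matrix
\[
(M_a)_{u,v}=\Prob[y_1^\tau=u,\ y_0=a,\ y_{-1}^{-\tau}=v].
\]
Conditioning on $h_0$ shows that $M_a=AD_a\Pi B^\top$, where $D_a=\diag(O_{a,1},\dots,O_{a,n})$. Hence $H=\sum_aM_a$ equals $A\Pi B^\top$. If $A$ and $B$ have rank $n$, then $H^\dagger=(B^\top)^\dagger\Pi^{-1}A^\dagger$, and so
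\[
M_aH^\dagger=AD_aA^\dagger,\qquad
X:=\sum_a a\,M_aH^\dagger=A\diag(\lambda_1,\dots,\lambda_n)A^\dagger .
\]
Here $\lambda_i=\sum_a a\,O_{a,i}\ge1$ is the mean output of state $i$. When these means are distinct, the following algorithm recovers the model from exact moments, up to relabeling the states.
\begin{enumerate}
\item Form $X$. Take the eigenvectors for its $n$ eigenvalues of largest real part, and scale each to have sum $1$. These are the columns of $A$.
\item Read $O$ from the diagonals of $D_a=A^\dagger M_aH^\dagger A$.
\item Form $G$ from $O$ and $A$ by Eq.~\eqref{eq:G}, and set $T=G^\dagger A$.
\end{enumerate}
With empirical moments we run the same steps, after replacing the empirical $H$ by its best approximation of rank at most $n$.

\subsection{High-level proof strategy}

Consider the ideal case in which any two hidden paths that can emit the same word are in the same state at some time. For a word $w$, let
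\[
(Q_w)_{j,i}=\Prob[y_1^\tau=w,\ h_\tau=j\mid h_0=i].
\]
A $2\times2$ minor of $Q_w$ is a signed sum over pairs of paths emitting $w$. Swapping the tails of a pair at its first meeting keeps the weight and reverses the sign, so the minor vanishes. Thus all columns of $Q_w$ are multiples of one probability vector $U_w$. The multiples are the column sums $A_{w,i}$. Summing over $w$ gives
\[
T^\tau=\sum_wQ_w=UA,\qquad\text{and hence}\qquad \gain(A)\ge\gain(T)^\tau .
\]
In general a few paths are exceptional. The same swap still applies, and the error in the factorization is at most twice their probability.

\section{The learnability theorem for overcomplete HMMs}\label{sec:learn}

The following are the conditions of \cite{sklv}, with the constants $c_1=20$, $c_2=16$, $c_3=10$ given there.

\medskip
\noindent\textbf{Assumptions:} Fix any $c>0$ and let $\delta=n^{-c}$.
\begin{enumerate}
\item \emph{Conditioning:} $\gain(T)$ and $\gain(T')$ are at least $m^{-c/20}$.
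\item \emph{Little mass on short cycles:} Under $T$ and under $T'$, from any starting state $h_0$, the sequence $h_1,\dots,h_\tau$ contains at least $10L$ distinct states with probability at least $1-\delta$.
\item \emph{Small degree:} Each column $T_i$ has mass at least $1-\delta$ on a set $N_i$ of at most $d\le m^{1/16}$ states. The same holds for $T'$, with its own sets.
\item \emph{Sparse random outputs:} The states receive independent, uniformly random $k$-element sets $S_i\subseteq[m]$, where $2\le k\le m^{1/10}$. The entries of $O_i$ outside $S_i$ are then fixed arbitrarily, with total mass at most $\delta$. The remaining mass is divided over $S_i$ according to an independent, uniformly random point of the simplex.
\end{enumerate}

\begin{thm}[{\cite[Theorem 2]{sklv}}]\label{thm:main}
Under Assumptions 1--4, the following holds with probability $1-O(n^{-1/8})$ over $O$. For every $\epsilon\in(0,1)$, given $\poly(n,1/\epsilon)$ windows of length $2\tau+1$, the algorithm of Section \ref{sec:alg} recovers $T$ and $O$ to additive error $\epsilon$, up to relabeling the states, with probability at least $1-1/n$.
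\end{thm}

The algorithm performs standard linear algebra on matrices of polynomial size, so it also runs in polynomial time. The polynomials depend only on $c$ and on the lower bound for $\pi$.

\medskip
\noindent\emph{Proof sketch.} A union bound shows that, apart from exceptional paths, two paths with a common output meet (Lemma \ref{lem:meet}). Swapping tails gives $T^\tau\approx UA$ with error $O(\tau n^{-c})$ (Lemma \ref{lem:swap}). This is negligible beside $\gain(T)^\tau\ge n^{-4c/5}$, so $A$ is well-conditioned, and likewise $B$. Finally, the means $\lambda_i$ are well separated (Lemma \ref{lem:gap}), so the algorithm tolerates sampling error. \hfill$\square$

\subsection{Discussion of the assumptions}

1. \emph{The output model.} Assumption 4 spells out the model used in Appendix B of \cite{sklv}. The proof of Lemma 5 there uses independent random supports. The proof of Lemma 4 there moves mass between two symbols of a support, and so presupposes $k\ge2$.

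That restriction is necessary. Take $m=2^{16}$ and $c=3$. Arrange $n/2$ layers of two states in a cycle, each layer passing to the next by $K=\frac14\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$. Form a second chain by changing the blocks into and out of one fixed layer to $I$ and $K^2$. Both chains satisfy Assumptions 1--3. If each state emits a single random symbol, then with probability $1/m$ the two states of that layer get the same symbol, and the two models have the same output law. This probability does not tend to $0$ with $n$.

\smallskip
\noindent 2. \emph{Counting visited states.} Rounding is left implicit in \cite{sklv}. If Assumption 2 is stated for $h_0,\dots,h_{\tau-1}$, our form follows by conditioning on $h_1$. If $10L$ and $15L$ are treated as integers, it may even be stated for $h_0,\dots,h_\tau$. Indeed, $5L$ is then an integer, and $10L-1$ distinct states still give the $5L$ fresh times needed in Lemma \ref{lem:meet}.

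\smallskip
\noindent 3. \emph{Other constants.} The same proof works with $20,16,10$ replaced by any $c_1>16$ and $c_2,c_3>1$ such that $\theta=3-30/c_2-10/c_3>0$. The failure probability over $O$ becomes $O(n^{-\theta}+n^{-1})$.

\section{Conclusion and Future Work}\label{sec:conc}

The likelihood matrix is well-conditioned because a power of the transition matrix nearly factors through it. This step is deterministic, and uses only the fact that paths with a common output meet. It would be interesting to find an analogue for dense output distributions, where every path can emit every word.

\appendix

\section{Proofs for Section \ref{sec:learn}: Learnability}\label{sec:proof}

A \emph{path} is a sequence of states $p=(p_0,\dots,p_\tau)$. It is \emph{rich} if $p_1,\dots,p_\tau$ include at least $10L$ distinct states. It \emph{carries} a word $w\in[m]^\tau$ if $p_t\in N_{p_{t-1}}$ and $w_t\in S_{p_t}$ for all $1\le t\le\tau$. Two paths $p,q$ \emph{meet} if $p_t=q_t$ for some $1\le t\le\tau$. We use three lemmas, which are proved after the theorem.

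\begin{lem}\label{lem:meet}
With probability at least $1-n^{-1/8}$, whenever $p$ and $q$ carry the same word and $p$ is rich, they meet.
\end{lem}

\begin{lem}\label{lem:swap}
On the event of Lemma \ref{lem:meet}, there is a column-stochastic matrix $U$ such that every column of $T^\tau-UA$ has $\ell_1$ norm at most $(4\tau+2)\delta$.
\end{lem}

\begin{lem}\label{lem:gap}
If $\delta\le1/2$, then with probability at least $1-2/n$ we have $|\lambda_i-\lambda_j|\ge n^{-4}$ for all $i\ne j$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $n$ is large in terms of $c$. With probability at least $1-2n^{-1/8}-2/n$, the event of Lemma \ref{lem:meet} holds for both $T$ and $T'$, and so does the event of Lemma \ref{lem:gap}. Fix such an $O$.

\medskip
\noindent\emph{Conditioning.} If $\|x\|_1=1$, then Lemma \ref{lem:swap}, Assumption 1 and $\tau\le16L$ give
\[
\|Ax\|_1\ \ge\ \|UAx\|_1\ \ge\ \|T^\tau x\|_1-(4\tau+2)\delta\ \ge\ n^{-4c/5}-(4\tau+2)n^{-c}\ \ge\ n^{-c}.
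\]
The same bound holds for $B$, which is the likelihood matrix of the reversed chain. It holds for $G=AT^{-1}$ because $\|T^{-1}x\|_1\ge\|x\|_1$. These matrices have $m^\tau\le n^{16}$ rows, so their least singular values are at least $n^{-8-c}$. Hence $A,B,G,H$ have rank $n$, and their pseudoinverses have norm $n^{O(1)}$.

\medskip
\noindent\emph{Sampling error.} What remains is routine. Let $\xi=\epsilon n^{-C}$ for a large constant $C$. Hats denote the quantities computed from samples, and $\hat Y\approx Y$ means $\|\hat Y-Y\|\le n^{O(1)}\xi$, with an exponent independent of $C$. By Hoeffding's inequality, $O(\xi^{-2}\log n)$ samples estimate all $m^{2\tau+1}$ moments to within $\xi$, with probability at least $1-1/n$. Then $\hat M_a\approx M_a$ for all $a$. Truncating to rank $n$ at most doubles the spectral error, so $\hat H\approx H$.

All dimensions and norms are $n^{O(1)}$, so the sums and products in the algorithm preserve $\approx$. So does taking the pseudoinverse of $Y\in\{H,A,G\}$. Indeed, $\hat Y$ has rank at most $n$, and singular values move by at most $\|\hat Y-Y\|$. Thus $\hat Y\approx Y$ implies that $\hat Y$ has rank exactly $n$ and $\|\hat Y^\dagger\|\le2\|Y^\dagger\|$. Now apply Wedin's inequality \cite{wedin}: for matrices of equal size and rank,
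\[
\|\hat Y^\dagger-Y^\dagger\|\le3\,\|\hat Y^\dagger\|\,\|Y^\dagger\|\,\|\hat Y-Y\|.
\]
In particular $\hat X\approx X$, and only the eigenvector step is left to check.

Let $V=[A\ \ W]$, where the columns of $W$ are an orthonormal basis of $\ker A^\top$. The inverse of $V$ is $A^\dagger$ stacked on $W^\top$, so $\|V\|$ and $\|V^{-1}\|$ are $n^{O(1)}$. Setting $\lambda_j=0$ for $j>n$, we get
\[
V^{-1}\hat XV=\diag(\lambda_1,\dots,\lambda_{m^\tau})+E,\qquad E\approx0 .
\]
Each $\lambda_i$ with $i\le n$ is at distance at least $n^{-4}$ from every other $\lambda_j$. By Gershgorin's disc theorem there is exactly one eigenvalue $\hat\lambda_i\approx\lambda_i$ for each $i\le n$, and all other eigenvalues are $\approx0$. Each $\hat\lambda_i$ is real, since nonreal eigenvalues come in conjugate pairs. Let $z$ be its eigenvector for $V^{-1}\hat XV$, scaled so that an entry of largest modulus equals $1$. For $j\ne i$, the equation $(\hat\lambda_i-\lambda_j)z_j=(Ez)_j$ gives $z_j\approx0$. So $z\approx e_i$, and the eigenvector $Vz$ of $\hat X$ satisfies $Vz\approx A_i$. Its entries have sum $\approx1$, so rescaling gives $\hat A_i\approx A_i$.

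Steps 2 and 3 now give $\hat O\approx O$, $\hat G\approx G$ and $\hat T\approx T$. For large enough $C$ the errors are at most $\epsilon$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:meet}}

\begin{proof}
Fix sequences $p_1,\dots,p_\tau$ and $q_1,\dots,q_\tau$ that never meet, with $p$ rich. They can carry a common word only if $S_{p_t}\cap S_{q_t}\neq\emptyset$ for every $t$. Reveal these sets in time order, and call $t$ \emph{fresh} if $p_t$ or $q_t$ has not appeared earlier in either sequence. Each time introduces at most two states, so there are at least $5L$ fresh times. At a fresh time, since $p_t\ne q_t$, one of the two sets is independent of the other and of all earlier sets. They therefore intersect with conditional probability at most $k^2/m\le m^{-4/5}$. So all the intersections occur with probability at most $m^{-4L}=n^{-4}$.

At most $n^2d^{2(\tau-1)}\le n^2m^{30L/16}=n^{31/8}$ pairs of sequences move only along the sets $N_i$. A union bound gives failure probability at most $n^{-1/8}$.
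\end{proof}

\subsection{Proof of Lemma \ref{lem:swap}}

\begin{proof}
Let $\mu_w(p)=\prod_{t=1}^\tau T_{p_t,p_{t-1}}O_{w_t,p_t}$ if $p$ carries $w$, and $\mu_w(p)=0$ otherwise. Define
\[
Z_w=\sum_q\mu_w(q),\qquad U_w=\frac1{Z_w}\sum_q\mu_w(q)\,e_{q_\tau},
\]
where $q$ ranges over all paths, with any starting state. If $Z_w=0$, let $U_w$ be any probability vector. The $i$th column of $T^\tau-UA$ is
\[
\E\big[\,e_{h_\tau}-U_{y_1^\tau}\mid h_0=i\,\big].
\]
The vector inside the expectation has $\ell_1$ norm at most $2$. By Assumptions 3 and 4, the hidden path fails to carry the output with probability at most $2\tau\delta$. These outcomes contribute at most $4\tau\delta$ in norm. The remaining outcomes with output $w$ contribute nothing if $Z_w=0$, and otherwise contribute
\begin{equation}\label{eq:swap}
\sum_{p:\,p_0=i}\mu_w(p)\,(e_{p_\tau}-U_w)
=\frac1{Z_w}\sum_{p:\,p_0=i}\ \sum_q\mu_w(p)\,\mu_w(q)\,(e_{p_\tau}-e_{q_\tau}).
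\end{equation}
If $p$ and $q$ meet, swap their tails after the first meeting time. This is an involution on the pairs that meet. It preserves $p_0$ and the product $\mu_w(p)\mu_w(q)$, and it negates $e_{p_\tau}-e_{q_\tau}$. So these pairs sum to zero.

In every other pair of nonzero weight, $p$ is not rich, by the event of Lemma \ref{lem:meet}. The $\ell_1$ norm of Eq.~\eqref{eq:swap} is therefore at most $2\sum_p\mu_w(p)$, where $p$ ranges over the paths from $i$ that are not rich. Summed over $w$, this is at most $2\delta$ by Assumption 2.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gap}}

\begin{proof}
Fix $i\ne j$. Condition on the supports, on the entries outside them, and on $O_j$. Let $b=\max S_i$. A uniform point of the simplex on $S_i$ has the form $\zeta e_b+(1-\zeta)u$, where $u$ is a random probability vector on $S_i\setminus\{b\}$, and $\zeta$ is independent of $u$ with density $(k-1)(1-s)^{k-2}\le k$ at $s\in[0,1]$. Given $u$, the mean $\lambda_i$ is an affine function of $\zeta$ with slope at least $1-\delta\ge1/2$. Hence $\Prob[|\lambda_i-\lambda_j|<n^{-4}]\le4kn^{-4}$. Summing over the $\binom n2$ pairs gives at most $2/n$.
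\end{proof}

\end{document}
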